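\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}

\title{A Short Proof of Delayed Boundary Stabilization for Non-Diagonal Parabolic Systems, with a Corrected Proportional Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Munteanu's theorem on the stabilization of non-diagonal parabolic systems by an explicit proportional boundary feedback with constant input delay. The feedback printed there lacks a factor $e^{\tau\Lambda}$, where $\tau$ is the delay and $\Lambda$ is the matrix of the leading modes. With this factor restored, we prove well-posedness and exponential stability for every delay, in the original setting: an analytic semigroup with a spectral splitting, a boundary lifting, and a Kalman rank condition. The proof consists of Lagrange interpolation, one Volterra equation for the control, and variation of constants. It also covers the printed feedback when an explicit matrix is Hurwitz, as happens for small delays. An example with the heat equation shows that the uncorrected statement is false in general.
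\end{abstract}

\section{Introduction}

This paper concerns the boundary control system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\frac{d}{dt}y(t)=\cA y(t),\quad t>0,\\[2pt]
\cB y(t)=u(t-\tau),\quad t>0,\\[2pt]
y(0)=y_o,
\end{array}\right.
\end{equation}
where $\tau>0$ is a known delay and $u=0$ on $[-\tau,0)$. \citet[Theorem 2.1]{M21} proposed an explicit feedback for \eqref{sys} which does not require semi-simple eigenvalues. We correct one factor in that feedback and give a short, complete proof that it stabilizes the system. All our references to that paper are to its arXiv version.

The state space $(\cH,\langle\cdot,\cdot\rangle)$ and the control space $(\cH_0,\langle\cdot,\cdot\rangle_0)$ are separable Hilbert spaces over $\KK=\mathbb{R}$ or $\mathbb{C}$, with norms $\|\cdot\|$ and $\|\cdot\|_0$. On $\KK^N$ we write $\langle\cdot,\cdot\rangle_N$ and $|\cdot|$. Scalar products are linear in the first argument, a star denotes the adjoint, and spectra are taken over $\mathbb{C}$. The operators $\cA:\cD(\cA)\subset\cH\to\cH$ and $\cB:\cD(\cB)\subset\cH\to\cH_0$ are linear, and $\cD(\cA)\subset\cD(\cB)$. We use the five assumptions of \citet{M21} in the following form. The Appendix compares it with the original wording and lists the points left implicit there.

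\medskip
\noindent\textit{Assumption 1.} The restriction $\cA_0$ of $\cA$ to $\cD(\cA)\cap\ker\cB$ generates an analytic $C_0$-semigroup on $\cH$. Its spectrum consists of eigenvalues $\lambda_1,\lambda_2,\dots$, listed with algebraic multiplicity by decreasing real part. Linear combinations of generalized eigenvectors provide a Riesz basis $\{\varphi_j\}$, with bi-orthogonal system $\{\psi_j\}$.

\medskip
\noindent\textit{Assumption 2.} The numbers $\rho>0$ and $N\ge1$ are such that $\Re\lambda_j\le-\rho$ for $j>N$.

\medskip
\noindent\textit{Assumption 3.} Cutting the basis after $\varphi_N$ splits $\cA_0$. That is, the projection $Px:=\sum_{j\le N}\langle x,\psi_j\rangle\varphi_j$ commutes with the semigroup, and the part of $\cA_0$ in $\ker P$ has spectrum $\{\lambda_j:j>N\}$.

\medskip
Put
\[
\Pi x:=\big(\langle x,\psi_1\rangle,\dots,\langle x,\psi_N\rangle\big)^T,\qquad
\Lambda:=(\lambda_{ij})_{i,j=1}^N,\qquad \lambda_{ij}:=\langle\cA_0\varphi_j,\psi_i\rangle .
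\]
Then $\Pi\cA_0=\Lambda\Pi$ on $\cD(\cA_0)$. The matrix $\Lambda$ need not be diagonalizable.

\medskip
\noindent\textit{Assumption 4.} For large $\gamma>0$ and every $\beta$ in the range $R(\cB)$, the problem
\begin{equation}\label{lift}
-\cA D+2\sum_{i,j=1}^N\lambda_{ij}\langle D,\psi_j\rangle\varphi_i+\gamma D=0,\qquad \cB D=\beta,
\end{equation}
has a unique solution $D\in\cD(\cA)$. It satisfies
\begin{equation}\label{G}
(\Lambda+\gamma I)\Pi D=G\beta,\qquad G\beta:=\big(\langle\beta,l_1\rangle_0,\dots,\langle\beta,l_N\rangle_0\big)^T,
\end{equation}
with fixed $l_1,\dots,l_N\in R(\cB)$.

\medskip
We write $L:=(l_1,\dots,l_N)^T$. Note that $G^*z=\sum_i z_il_i$, and that $GG^*$ is the Gram matrix of the $l_i$.

\medskip
\noindent\textit{Assumption 5.} If $z\in\KK^N$ and $G^*(\Lambda^*)^mz=0$ for $0\le m<N$, then $z=0$.

\medskip
This follows from the original requirement that $[L\ \Lambda L\ \cdots\ \Lambda^{N-1}L]$ have full rank on a set of positive measure; see the Appendix.

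The initial state is arbitrary in $\cH$ and the boundary value may jump at $t=\tau$, so we work with mild solutions. A \emph{solution} of \eqref{sys} is a function $y\in C([0,\infty);\cH)$ such that, for all $t\ge0$,
\begin{equation}\label{mild}
\int_0^ty\,ds\in\cD(\cA),\qquad y(t)=y_o+\cA\int_0^ty\,ds,\qquad \cB\int_0^ty\,ds=\int_0^tu(s-\tau)\,ds .
\end{equation}

Our main observation is that the modes $\Pi y$ and the predictor term of the feedback are given by integrals of the same function over two non-overlapping intervals. Adding them yields a single Volterra equation for the control, in which $y$ no longer appears. Existence, uniqueness, regularity and decay of the control are all read from this equation, and the state is then given by a formula.

\section{The main result}

Let $0<\gamma_1<\dots<\gamma_N$ be such that all the matrices $\Lambda+\gamma_kI$ are invertible. Any sufficiently large numbers will do. Following \citet{M21}, define
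\begin{equation}\label{gain}
\begin{gathered}
R_k:=(\Lambda+\gamma_kI)^{-1},\qquad B_k:=R_kGG^*R_k^*,\\
A:=(B_1+\dots+B_N)^{-1},\qquad K_0:=-\sum_{k=1}^NG^*R_k^*A .
\end{gathered}
\end{equation}
For real data, in the notation of that paper, $K_0z=-\sum_k\langle(\Lambda^T+\gamma_kI)^{-1}Az,L\rangle_N$.

By a \emph{gain} we mean a linear map $K:\KK^N\to\operatorname{span}\{l_1,\dots,l_N\}$. Given a gain, put $C:=GK$ and
\[
(\cT_\tau V)(t):=\int_{\max(t-\tau,\tau)}^te^{(t-\tau-s)\Lambda}CV(s)\,ds\quad(t>\tau),\qquad (\cT_\tau V)(t):=0\quad(t\le\tau).
\]
With $Y:=\Pi y$, extended by zero to negative times, the closed-loop system is
\begin{equation}\label{loop}
\left\{\begin{array}{l}
\frac{d}{dt}y(t)=\cA y(t),\quad t>0,\\[2pt]
\displaystyle\cB y(t)=K\sum_{j=0}^\infty(\cT_\tau^jY)(t-\tau),\quad t>0,\\[2pt]
y(0)=y_o.
\end{array}\right.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions 1--5 hold, let $\tau>0$, and let $\gamma_1,\dots,\gamma_N$ be as above. Then $A$ is well defined, and \eqref{loop} has a unique solution for every gain $K$ and every $y_o\in\cH$.
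\begin{enumerate}
\item[(a)] If $K=K_0e^{\tau\Lambda}$, then for every $0<\omega<\min(\rho,\gamma_1)$ there is a constant $M$, independent of $y_o$, such that
\begin{equation}\label{decay}
\|y(t)\|\le Me^{-\omega t}\|y_o\|,\qquad t\ge0 .
\end{equation}
\item[(b)] For any gain $K$, in particular for $K=K_0$, the estimate \eqref{decay} holds whenever $0<\omega<\rho$ and all eigenvalues of
\[
F:=\Lambda+e^{-\tau\Lambda}GK
\]
have real part less than $-\omega$.
\end{enumerate}
\end{theorem}

Theorem 2.1 of \citet{M21} asserts exponential stability for $K=K_0$, every delay, and large $\gamma_k$. \emph{In that literal form it is false}, by Theorem \ref{heat} below. Part (a) is the same statement with $A$ replaced by $Ae^{\tau\Lambda}$ in the gain, and hence in $C=GK$. It places no restriction on the delay or on the Jordan structure beyond Assumption 5. Part (b), together with Proposition \ref{alg}, shows that for fixed $\gamma_k$ the printed feedback does work when $\tau$ is small, since then $F$ is close to $\Lambda+GK_0$.

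The proportional design goes back to \citet{Barbu} and \citet{M19}. Predictor feedback, including the factor $e^{\tau\Lambda}$, is classical \citep{MO,Artstein}, and \citet{Krstic} compensated an input delay in an unstable reaction-diffusion equation by backstepping. The series in \eqref{loop} comes from \citet{BPT} and \citet{PT}.

The argument of \citet{M21} constructs $A$ by a chain of determinant reductions, passes to an internal control problem through $N$ liftings, and applies a backstepping transformation to a transport equation. It refers to \citet{PT} for the convergence of the series. For the stability of the full system it refers to the Lyapunov analysis of \citet{LP}, which is written for diagonal operators. A later note \citep{M24} treats $K_0$ for finite-dimensional systems without delay, again by successive column operations. The closest treatment of the delay is that of \citet{DTV}, who cover non-diagonal parabolic systems with a gain supplied by the Fattorini--Hautus test. They construct a two-variable kernel that inverts the Artstein transform, and they bound the stable modes by Duhamel's formula and fractional powers of the generator.

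We also use Duhamel's formula for the stable modes, but we need no inverse kernel, fractional powers, transport equation or Lyapunov functional. Several other ingredients are borrowed. The spectral splitting is standard \citep{Triggiani}, the lifting in Step 3 is that of \citet{Fattorini}, and the identity \eqref{closed} is Munteanu's. The interpolation argument which replaces the determinants is the usual description of a rational Krylov space with distinct poles; see, e.g., \citet[Lemma 1]{DH}.

\section{Proof of the main result}

We quote only two textbook facts.
\begin{enumerate}
\item[(F1)] For $x\in\cH$ and $f\in L^1_{\rm loc}([a,\infty);\cH)$, the function
\[
w(t)=e^{(t-a)\cA_0}x+\int_a^te^{(t-s)\cA_0}f(s)\,ds
\]
is the only continuous one with $\int_a^tw\in\cD(\cA_0)$ and $w(t)=x+\cA_0\int_a^tw+\int_a^tf$ for all $t\ge a$ \citep[Proposition 3.1.16]{ABHN}.
\item[(F2)] The growth bound of an analytic semigroup equals the spectral bound of its generator \citep[Corollary IV.3.12]{EN}.
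\end{enumerate}
Below, $M$ denotes constants independent of $t$ and $y_o$, and $[a,b]$ is empty if $b<a$.

\medskip
\noindent\textit{Proof of Theorem \ref{main}.} \textit{Step 1: the gain.}

\begin{proposition}\label{alg}
The matrix $B_1+\dots+B_N$ is positive definite. The eigenvalues of $\Lambda+GK_0$ are real and at most $-\gamma_1$.
\end{proposition}

\begin{proof}
We have $\sum_k\langle B_kz,z\rangle_N=\sum_k\|G^*R_k^*z\|_0^2$. Suppose that this sum vanishes. With $\zeta:=R_1^*\cdots R_N^*z$ and $p_k(s):=\prod_{j\ne k}(s+\gamma_j)$, we get
\[
G^*p_k(\Lambda^*)\zeta=G^*R_k^*z=0,\qquad k=1,\dots,N .
\]
The $p_k$ are nonzero multiples of the Lagrange polynomials for the nodes $-\gamma_k$, so they span all polynomials of degree less than $N$. Assumption 5 gives $\zeta=0$, hence $z=0$.

Next, $GG^*R_k^*=(\Lambda+\gamma_kI)B_k$ and $\sum_kB_kA=I$, so
\begin{equation}\label{closed}
\Lambda+GK_0=-\sum_{k=1}^N\gamma_kB_kA .
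\end{equation}
This matrix is similar to the Hermitian matrix $-\sum_k\gamma_kA^{1/2}B_kA^{1/2}\le-\gamma_1I$.
\end{proof}

For $K=K_0e^{\tau\Lambda}$ we have $F=e^{-\tau\Lambda}(\Lambda+GK_0)e^{\tau\Lambda}$. Thus (a) follows from (b), and from now on $K$ is any gain.

\medskip
\noindent\textit{Step 2: the control.} For all $x\in\cD(\cA)$,
\begin{equation}\label{green}
\Pi\cA x=\Lambda\Pi x+G\cB x .
\end{equation}
Indeed, this holds on $\cD(\cA_0)$. It holds for the solutions of \eqref{lift}, because $\Pi\cA D=(2\Lambda+\gamma I)\Pi D=\Lambda\Pi D+G\beta$ by \eqref{G}. Taking $\beta=\cB x$ writes $x=(x-D)+D$ as a sum of two such vectors.

Let $U:[0,\infty)\to\KK^N$ be continuous, extended by zero to negative times, and let $y$ solve \eqref{sys} with $u=KU$. By \eqref{mild} and \eqref{green}, $Y(t)=\Pi y_o+\int_0^t\big(\Lambda Y(s)+CU(s-\tau)\big)ds$. Therefore
\begin{equation}\label{Y}
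Y(t)=e^{t\Lambda}\Big(\Pi y_o+\int_{[0,t-\tau]}e^{-(s+\tau)\Lambda}CU(s)\,ds\Big).
\end{equation}

Recall Volterra's estimate. If a linear operator $\cV$ on $C([0,T];\KK^N)$ satisfies $|(\cV V)(t)|\le c\int_0^t|V|$, then $\|\cV^j\|\le(cT)^j/j!$ by iteration, so $I-\cV$ has the inverse $\sum_j\cV^j$. Hence the series $\sum_j\cT_\tau^jY$ converges locally uniformly for every continuous $Y$, and its sum is $U$ if and only if $U=Y+\cT_\tau U$. Adding $\cT_\tau U$ to \eqref{Y} only enlarges the domain of integration, so this condition reads
\begin{equation}\label{U}
U(t)=e^{t\Lambda}\Big(\Pi y_o+\int_{J_t}e^{-(s+\tau)\Lambda}CU(s)\,ds\Big),\qquad J_t:=[0,t-\tau]\cup[\tau,t].
\end{equation}
By Volterra's estimate again, \eqref{U} has exactly one continuous solution $U$. We conclude that \emph{$y$ solves \eqref{loop} if and only if it solves \eqref{sys} with the known input $u=KU$.}

By \eqref{U}, $U$ is of class $C^1$ on each of $[0,\tau]$, $[\tau,2\tau]$ and $[2\tau,\infty)$. On the last interval $J_t=[0,t]$. Differentiating \eqref{U} there, and comparing \eqref{U} with \eqref{Y}, we obtain
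\begin{equation}\label{ode}
U'(t)=FU(t),\qquad Y(t+\tau)=e^{\tau\Lambda}U(t),\qquad t\ge2\tau .
\end{equation}
On $[0,3\tau]$ the functions $U$, $U'$, $Y$ are bounded and depend linearly on $\Pi y_o\in\KK^N$. So, for $\omega$ as in (b),
\begin{equation}\label{fin}
|U(t)|+|U'(t)|+|Y(t)|\le Me^{-\omega t}\|y_o\|,\qquad t\ge0,
\end{equation}
with one-sided derivatives at $0$, $\tau$ and $2\tau$.

\medskip
\noindent\textit{Step 3: the state.} By Assumption 4, there is a linear map $\cE:\KK^N\to\cD(\cA)$ with $\cB\cE=K$. Both $\cE$ and $\cA\cE$ are bounded, since their domain is finite-dimensional. For $t\ge\tau$ put
\[
v(t):=U(t-\tau),\qquad f:=\cA\cE v-\cE v' .
\]
On $[0,\tau]$ the boundary input is zero, so by (F1) the conditions \eqref{mild} mean that $y(t)=e^{t\cA_0}y_o$. For $t\ge\tau$, the substitution $y=\cE v+w$ turns \eqref{mild} into the problem in (F1) with $a=\tau$. Hence \eqref{loop} has exactly one solution, and for $t\ge\tau$ it is
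\begin{equation}\label{y}
y(t)=\cE v(t)+e^{(t-\tau)\cA_0}\big(e^{\tau\cA_0}y_o-\cE\Pi y_o\big)+\int_\tau^te^{(t-s)\cA_0}f(s)\,ds .
\end{equation}

Let $\omega$ be as in (b) and choose $\sigma\in(\omega,\rho)$. By Assumptions 1--3 and (F2), applied on $\ker P$, we have $\|(I-P)e^{t\cA_0}\|\le Me^{-\sigma t}$. Applying $I-P$ to \eqref{y} and using \eqref{fin} gives
\[
\|(I-P)y(t)\|\le M\Big(e^{-\omega t}+e^{-\sigma t}+\int_\tau^te^{-\sigma(t-s)}e^{-\omega s}\,ds\Big)\|y_o\|\le Me^{-\omega t}\|y_o\| .
\]
Finally, $\|Py(t)\|\le M|Y(t)|$ obeys the same bound by \eqref{fin}, and $\|y(t)\|\le M\|y_o\|$ on $[0,\tau]$. This proves \eqref{decay}.\qed

\section{Stabilization of the heat equation with delay control}

This section illustrates Theorem \ref{main} and shows that the correction is needed. It plays no part in the proof above. We take Dirichlet conditions instead of the nonlocal ones of \citet[Section 4]{M21}, so that the assumptions can be checked directly. Let $c\ge4$ and consider
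\begin{equation}\label{heateq}
\left\{\begin{array}{l}
y_t=y_{xx}+cy,\quad t>0,\ x\in(0,\pi),\\
y(t,0)=u(t-\tau),\quad y(t,\pi)=0,\quad t>0,\\
y(0,x)=y_o(x).
\end{array}\right.
\end{equation}
Here $\KK=\cH_0=\mathbb{R}$, $\cH=L^2(0,\pi)$, $\cD(\cA)=\{y\in H^2(0,\pi):y(\pi)=0\}$, $\cA y=y_{xx}+cy$ and $\cB y=y(0)$. The operator $\cA_0$ is self-adjoint, with
\[
\lambda_j=c-j^2,\qquad \varphi_j=\psi_j=\sqrt{2/\pi}\,\sin jx .
\]
Fix any $N$ with $\rho:=(N+1)^2-c>0$. Then Assumptions 1--3 hold, $N\ge2$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and $\lambda_1>\lambda_2\ge0$.

For large $\gamma$ the diagonal operator $\gamma I-\cA_0+2\cA_0P$ is invertible, its eigenvalues being $\gamma+\lambda_j$ for $j\le N$ and $\gamma-\lambda_j$ for $j>N$. Subtracting $\beta(1-x/\pi)$ from $D$ therefore shows that \eqref{lift} is uniquely solvable. Two integrations by parts give \eqref{G} with $l_j=j\sqrt{2/\pi}$, so $G$ is the column $L$. Since the $\lambda_j$ are distinct and the $l_j$ are nonzero, $[L\ \Lambda L\ \cdots\ \Lambda^{N-1}L]$ is invertible by Vandermonde's formula. Thus all five assumptions hold, also in their original wording.

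\begin{theorem}\label{heat}
Let $c$ and $N$ be as above, let $\tau>0$, and close \eqref{heateq} by the feedback \eqref{loop}, with $\gamma_1,\dots,\gamma_N$ as in Section 2.
\begin{enumerate}
\item[(a)] With $K=K_0e^{\tau\Lambda}$, the system is exponentially stable in $L^2(0,\pi)$.
\item[(b)] With $K=K_0$ and $\gamma_1\ge N/\tau$, the solution grows exponentially for at least one of the initial states $\varphi_1$, $\varphi_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is a case of Theorem \ref{main}. For (b), we first find an unstable eigenvalue of $F$. Write $K_0=(\kappa_1,\dots,\kappa_N)$, and let $p$ and $q$ be the monic characteristic polynomials of $\Lambda+LK_0$ and of $F=\Lambda+e^{-\tau\Lambda}LK_0$. For any column $b$,
\[
\det(sI-\Lambda-bK_0)=\prod_j(s-\lambda_j)-\sum_ib_i\kappa_i\prod_{j\ne i}(s-\lambda_j).
\]
Setting $s=\lambda_i$ gives
\[
p(\lambda_i)=-l_i\kappa_i\prod_{j\ne i}(\lambda_i-\lambda_j),\qquad q(\lambda_i)=e^{-\tau\lambda_i}p(\lambda_i).
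\]
By Proposition \ref{alg}, the roots of $p$ lie in $(-\infty,-\gamma_1]$. Hence $\kappa_1\kappa_2\ne0$, and for $s>0$ we have $p(s)>0$ and $p'(s)/p(s)<N/\gamma_1\le\tau$. So $e^{-\tau s}p(s)$ is strictly decreasing on $[0,\infty)$, and $q(\lambda_1)<q(\lambda_2)$. But a real monic polynomial with all roots in the closed left half-plane has nonnegative coefficients, and so increases on $[0,\infty)$. Therefore $F$ has an eigenvalue $\mu$ with $\Re\mu>0$.

It remains to see that this mode is excited. Let $\eta\ne0$ be a complex row with $\eta F=\mu\eta$, that is,
\[
\eta(\mu I-\Lambda)=(\eta e^{-\tau\Lambda}L)K_0 .
\]
If the scalar $\eta e^{-\tau\Lambda}L$ were zero, then $\eta$ would have exactly one nonzero entry, which would make that scalar nonzero. So we may normalize $\eta(\mu I-\Lambda)=K_0$. In particular $\eta_1\eta_2\ne0$.

By \eqref{U}, $U(t)=e^{t\Lambda}\Pi y_o$ on $[0,\tau]$, and $U'(t)=FU(t)+LK_0U(t-\tau)$ on $[\tau,2\tau]$. With $\theta:=\eta L$, it follows that
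\begin{align*}
e^{-\tau\mu}\eta U(2\tau)
&=\Big(\eta e^{\tau\Lambda}+\theta\int_0^\tau\eta(\mu I-\Lambda)e^{s(\Lambda-\mu I)}\,ds\Big)\Pi y_o\\
&=\eta\big(\theta I+(1-\theta e^{-\tau\mu})e^{\tau\Lambda}\big)\Pi y_o .
\end{align*}
For $y_o=\varphi_i$ this equals $\eta_i\big(\theta+(1-\theta e^{-\tau\mu})e^{\tau\lambda_i}\big)$. If it vanished for both $i=1$ and $i=2$, we would get $\theta=0=1-\theta e^{-\tau\mu}$, which is impossible. So $\eta U(2\tau)\ne0$ for one of the two initial states. For that state, \eqref{ode} gives
\[
\eta e^{-\tau\Lambda}Y(t+\tau)=e^{\mu(t-2\tau)}\eta U(2\tau),\qquad t\ge2\tau,
\]
and $\|y(t)\|\ge|Y(t)|$ grows exponentially.
\end{proof}

\section{Conclusions}

Under Assumptions 1--5, the proportional gain $K_0$, multiplied on the right by $e^{\tau\Lambda}$, stabilizes \eqref{sys} for every constant delay, at any rate below $\min(\rho,\gamma_1)$. Without that factor the feedback works for small delays, but enlarging the $\gamma_k$ can destroy stability.

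The proof never uses the basis vectors $\varphi_j$ with $j>N$, and analyticity enters only through (F2). It therefore applies to any $C_0$-semigroup which commutes with $P$ and decays exponentially on $\ker P$, provided that Assumptions 4 and 5 hold.

\section*{Appendix}

\noindent\textbf{The present formulation vs.\ the original one.} Apart from the factor $e^{\tau\Lambda}$, we have read \citet{M21} as follows.

\medskip
\noindent\textit{The splitting.} Assumption 3 is written there as $\langle\cA_0\varphi_j,\psi_i\rangle=0$ for $i\le N<j$, with $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$ invariant. It is used to split off a stable infinite-dimensional part, and this is the form in which we state it. That use presupposes that $\cA_0$ has no spectrum besides the $\lambda_j$, and that the first $N$ basis vectors belong to $\lambda_1,\dots,\lambda_N$. The written conditions say that $P\cA_0\varphi_j=\cA_0P\varphi_j$ for every $j$. When the $\varphi_j$ have the same linear span as the generalized eigenvectors, as in the example of that paper, this span is dense and invariant under the semigroup, hence a core. Then $P$ commutes with $\cA_0$ and with the semigroup, and a count of multiplicities leaves the spectrum $\{\lambda_j:j>N\}$ on $\ker P$.

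\medskip
\noindent\textit{The lifting.} In \eqref{lift} the indices are ordered so as to produce $\Lambda$, rather than its transpose, in accordance with Eq.~(3) of that paper, which is our \eqref{G}. The condition $l_i\in R(\cB)$ is implicit there, since linear combinations of the $l_i$ are used as boundary values in \eqref{lift}.

\medskip
\noindent\textit{Conjugates and the rank condition.} We use adjoints throughout \eqref{gain}, as \citet{M24} does. For real data these are the transposes of the original formulas. When $\cH_0$ is a function space, $G^*(\Lambda^*)^mz$ is the function $z^T\overline{\Lambda}^{\,m}L$. If these functions vanish almost everywhere for $m<N$, and $[L\ \overline\Lambda L\ \cdots\ \overline{\Lambda}^{\,N-1}L]$ has full rank on a set of positive measure, then $z=0$. The bar is immaterial when $\Lambda$ is real. It is also immaterial when $\Lambda$ is a Jordan matrix, as it is described in that paper. In that case, full rank at a point means that each eigenvalue has one block and that $L$ has a nonzero entry in the last row of each block. So the original rank condition implies Assumption 5.

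\medskip
\noindent\textit{The start of the predictor.} We have kept the original lower limit $\max(t-\tau,\tau)$ in $\cT_\tau$. We take the integral to be zero for $t\le\tau$, so that the feedback is causal. With the lower limit $\max(t-\tau,0)$ for all $t\ge0$, the proof of Theorem \ref{main} is the same, with $J_t=[0,t]$ throughout.

\end{document}
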